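# ON THE MOMENT CONDITIONS FOR LIKELIHOOD RATIO DERIVATIVE ESTIMATION FROM A SINGLE SIMULATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

L'Ecuyer (1995) gave a domination condition under which one sampling law yields likelihood ratio derivative estimators that are unbiased, with bounded $k$-th moment, over a whole parameter interval. We study when such a law exists for a simulation stopped at a random time $\tau$. We assume positive smooth input densities whose logarithmic derivatives have all moments, Fisher information bounded below, and a cost $h$ of moderate growth that does not depend explicitly on the parameter. For derivatives of order $m$ in $d$ parameters and $k>1$, let $M(\theta)=E_\theta[|h|\tau^a]$, where $a=m/2+d(k-1)/(2k)$. Up to null sets, $\{M<\infty\}$ is the largest set on which one sampling law can give a finite $k$-th moment. Locally bounded moments, with unbiasedness everywhere, are attainable if $M$ is locally in the Lorentz space $L^{q,1}$, $q=k/(k-1)$, and only if $M$ is locally in $L^q$. The sufficient condition is strictly weaker than domination, which we also characterize.

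( DERIVATIVE ESTIMATION, LIKELIHOOD RATIO, RANDOM HORIZON, IMPORTANCE SAMPLING )

## 1. Introduction

The likelihood ratio (LR) method can estimate a derivative at all parameter values from runs made under one probability law. This is the basis of optimization from a single simulation (Rubinstein 1991). L'Ecuyer (1995) gave sufficient conditions for the resulting estimators to be unbiased and to have finite moments. For smooth models with a random horizon, and with the sampling law free to be chosen, this paper weakens those conditions and proves converses.

Let $\Theta\subseteq\mathbb R^d$ be open, and let $P_\theta$ have a density $p_\theta>0$ with respect to a $\sigma$-finite measure $\nu$ on $\Omega$. For a measurable cost $h:\Omega\to\mathbb R$, put $\alpha(\theta)=E_\theta[h]$. Fix an integer $m\ge1$ and a real number $k>1$, and let $q=k/(k-1)$. The symbol $\nabla^j$ denotes the $j$-th derivative in $\theta$, measured in the operator norm.

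A *sampler* is a probability measure $G$ that dominates every $P_\theta$. Let $g$ be the density of its $\nu$-absolutely continuous part. The LR estimator of $\nabla^m\alpha(\theta)$ is

$$\psi(\theta,\omega)=h(\omega)\nabla^mp_\theta(\omega)/g(\omega),$$

taken to be zero on the singular part. We want the interchange formula

$$\nabla^m\alpha(\theta)=E_G[\psi(\theta,\cdot)]=\int h\,\nabla^mp_\theta\,d\nu \tag{1}$$

together with control of

$$V_G(\theta)=E_G|\psi(\theta,\cdot)|^k=\int|h|^k|\nabla^mp_\theta|^k g^{1-k}\,d\nu . \tag{2}$$

For $d=m=1$, Proposition 1 of L'Ecuyer (1995) gives (1), continuity of $\alpha'$, and boundedness of $V_G$. In smooth models, the essential part of its Assumption A1($k$) is *domination*, whose local form is

$$E_G\Big[\sup_{\theta\in D}|\psi(\theta,\cdot)|^k\Big]<\infty\quad\text{for every compact set } D. \tag{3}$$

Proposition 3 of that paper verifies domination for independent inputs stopped at a random time $\tau$. It requires integrability of a product of $\tau$ factors, which in the queueing example there is an exponential moment of $\tau$.

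Our main result, Theorem 1 in §3, treats each cost and each stopping time individually. Its Assumption B3 asks for smooth input densities whose logarithmic derivatives have all moments, a lower bound on the Fisher information, and moderate growth of $h$. It does not restrict the tail of $\tau$. For $d=m=1$ and $k=2$, the theorem reads as follows.

| Some sampler gives | Condition |
|---|---|
| finite variance for almost every $\theta$ | if and only if $E_\theta[\lvert h\rvert\tau^{3/4}]<\infty$ for almost every $\theta$ |
| a locally integrable second moment | if and only if $E_\theta[\lvert h\rvert\tau^{3/4}]\in L^1_{\rm loc}$ |
| a locally bounded second moment, and (1) everywhere | if $E_\theta[\lvert h\rvert\tau^{3/4}]\in L^{2,1}_{\rm loc}$, and only if it is in $L^2_{\rm loc}$ |
| domination (3) | if and only if $E_\theta[\lvert h\rvert\tau]\in L^1_{\rm loc}$ |

The Lorentz space $L^{q,1}_{\rm loc}$ contains $L^{q+\varepsilon}_{\rm loc}$ for every $\varepsilon>0$, and hence every locally bounded function.

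Other work on random horizons has concentrated on the existence and representation of the derivative. Glynn and L'Ecuyer (1995) assume exponential moments of $\tau$, as does Lie (2021) for diffusions. Heidergott and Vázquez-Abad (2006) use polynomial moments, Rhee and Glynn (2017) use Lyapunov functions, and Jacod (1991) studies the regularity of filtered statistical models. As far as we know, none of these determines when one sampler can serve a whole parameter region.

Several of our ingredients are borrowed. Mixtures are a standard safeguard in importance sampling (Hesterberg 1995, Owen and Zhou 2000). For a fixed sample size $n$, the price $n^{d/2}$ of covering a $d$-dimensional family is familiar from universal coding. See Rissanen (1984) for a lower bound at almost every parameter, and Yagli, Altuğ and Verdú (2018) for Rényi divergences. Inequality (11) below is the classical bound for optimal importance sampling (Kahn and Marshall 1953). Our use of maximal functions is in the spirit of Frazier and Jawerth (1990), and the Lorentz endpoint is analogous to that of Stein (1981).

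In §2, we prove sufficient and necessary conditions on a general sample space. In §3, we specialize them to random horizons. In §4, we treat two queues and show that the two conditions in the third row of the table cannot be merged.

## 2. Conditions Based on the Curvature of the Likelihood

Write $\ell_\theta=\log p_\theta$, $B(\theta,t)$ for an open ball, and $|W|$ for the Lebesgue measure of $W$. The positive constants $c,C$ may change from line to line, but never depend on $\omega$. For $1\le\rho\le\infty$, define $r\in[1,q]$ by

$$\frac1r=\frac1q+\frac1{k\rho}. \tag{4}$$

If $u^*$ is the decreasing rearrangement of $|u|$, the norm of $L^{q,1}$ is

$$\|u\|_{q,1}=\int_0^\infty u^*(s)s^{-1/k}\,ds=q\int_0^\infty|\{|u|>y\}|^{1/q}\,dy .$$

Let $\mathcal Hu$ be the centered Hardy–Littlewood maximal function. We use the following standard facts (Stein 1970, Bennett and Sharpley 1988). The operator $\mathcal H$ is bounded on $L^s$ for $1<s\le\infty$, and on $L^{q,1}$. One has $|u|\le\mathcal Hu$ almost everywhere. The convolution of $|u|$ with a radial nonincreasing probability density is at most $\mathcal Hu$.

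### 2.1. Sufficient Conditions

**ASSUMPTION B1.** $U\subseteq\Theta$ is an open ball on which $\ell_\theta(\omega)$ is $\max(m,2)$ times continuously differentiable, for each $\omega$. The measurable function $\Lambda:\Omega\to[1,\infty)$ satisfies

$$|\nabla^j\ell_\theta(\omega)|\le\Lambda(\omega)^j\qquad(\theta\in U,\ 2\le j\le\max(m,2)).\quad\blacksquare$$

No integrability is assumed here. In this section, local properties, including (3), refer to $U$. Put

$$\beta=m+d/q,\qquad N(\theta)=E_\theta[|h|\Lambda^\beta],\qquad \widetilde N(\theta)=E_\theta[|h|\Lambda^{m+d}].$$

For given $\theta$ and $\omega$, write $\nabla\ell_\theta=\Lambda ze$, with $z\ge0$ and $e$ a unit vector. The first lemma bounds the derivatives of the likelihood by its local integrals.

**LEMMA 1.** *Assume B1. Let $0<\delta\le1$, $B(\theta,\delta)\subseteq U$, and $B=B(\theta,\delta/\Lambda)$. There is an $\eta_0>0$, depending only on $d$, with the following property. If $|B\setminus W|\le\eta_0|B|$ and $Q=\int_{B\cap W}p_\vartheta\,d\vartheta$, then for $0\le j\le m$,*

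$$|\nabla^jp_\theta|\le C\Lambda^{j+d}Q, \tag{5}$$

$$|\nabla^jp_\theta|^kQ^{1-k}\le C\Lambda^{k\beta}p_\theta , \tag{6}$$

*where $C$ depends only on $d,m,k,\delta$. Also, for $t\le\delta/\Lambda$, the average of $p_\vartheta$ over $B(\theta,t)$ is at least $p_\theta/2$.*

PROOF. Faà di Bruno's formula gives

$$|\nabla^jp_\theta|\le C\Lambda^j(1+z)^jp_\theta . \tag{7}$$

Taylor's formula gives $p_{\theta+v/\Lambda}\ge p_\theta\exp(z\langle e,v\rangle-1/2)$ for $|v|<\delta$. The last assertion follows by Jensen's inequality.

The cap $\{\langle e,v\rangle>\delta/2\}$ occupies a fixed fraction of the ball $\{|v|<\delta\}$; call it $2\eta_0$. At least half of the corresponding cap of $B$ lies in $W$, so

$$Q\ge c\Lambda^{-d}\exp(\delta z/2)\,p_\theta .$$

Combine this with (7). The exponential absorbs the powers of $1+z$, because $k>1$. Since $jk+d(k-1)\le k\beta$, we obtain (5) and (6). ■

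A *mixture sampler* is $G=\int_\Theta P_\vartheta\,\pi(\vartheta)d\vartheta$, where the probability density $\pi$ is locally bounded away from zero. To simulate it, one draws a parameter at the start of each run and keeps it throughout that run.

**PROPOSITION 1.** *Assume B1.*

*(a) Some sampler has $V_G<\infty$ at almost every point where $N<\infty$.*

*(b) Let $1\le\rho<\infty$. If $N\in L^r_{\rm loc}$, then some sampler has $V_G\in L^\rho_{\rm loc}$, and (1) holds in the sense of weak derivatives.*

*(c) If $N\in L^{q,1}_{\rm loc}$, then some sampler has $V_G$ locally bounded, $\alpha\in C^m(U)$, and (1) holds everywhere in $U$.*

*(d) If $\widetilde N\in L^1_{\rm loc}$, then some sampler satisfies (3), and $N\in L^{q,1}_{\rm loc}$.*

*(e) If $E_\theta[|h|^k\Lambda^{k\beta}]$ is locally bounded, then the conclusions of (c) hold with any mixture sampler.*

PROOF. Call a nonnegative $\nu$-integrable function $g$ a *weight*, and define $V_g$ by the integral in (2), with $0\cdot\infty=0$. Given weights $g_1,g_2,\dots$ and any $\theta_0$, choose $c_n>0$ so that $p_{\theta_0}+\sum c_ng_n$ is integrable. After normalization, this is the density of a sampler with $V_G\le C_nV_{g_n}$ for every $n$. The same comparison holds for derivatives of lower order and for the expectation in (3). We call this operation *gluing*.

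It therefore suffices to find weights for one ball $\Upsilon$ with closure in $U$. Choose $\delta\le1$ so that the open $\delta$-neighborhood $\Upsilon^+$ of $\Upsilon$ also has closure in $U$.

For (a), let $W=\{\theta\in\Upsilon^+:N(\theta)\le n\}$ and $g=|h|\Lambda^\beta\int_Wp_\vartheta\,d\vartheta$. Then $\int g\,d\nu\le n|\Upsilon^+|$. Let $\theta\in W$ be a density point of $W$. Because $\Lambda\ge1$, Lemma 1 applies to every $\omega$ once $\delta$ is replaced by a small enough number depending on $\theta$. By (6), $V_g(\theta)\le C_\theta N(\theta)<\infty$. Lebesgue's density theorem and gluing over $n$ prove (a).

For (b) and (c), we let the mixing density depend on the scale of the path. Let $F_t(\vartheta)$ be the average of $N1_{\Upsilon^+}$ over $B(\vartheta,2t)$, and let $F=\mathcal H(N1_{\Upsilon^+})$. For a positive nondecreasing function $\varphi$, to be chosen below, define

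$$g=|h|\Lambda^\beta\int_{\Upsilon^+}\varphi\big(F_{\delta/\Lambda}(\vartheta)\big)\,p_\vartheta\,d\vartheta .$$

Since $F_t\le F$, Tonelli's theorem gives

$$\int g\,d\nu\le\int_{\Upsilon^+}N\varphi(F)\,d\vartheta . \tag{8}$$

Fix $\theta\in\Upsilon$ and put $N_x=E_\theta[|h|\Lambda^\beta;\Lambda\le x]$. For $x\ge1$, the last assertion of Lemma 1 shows that the average of $N$ over $B(\theta,\delta/x)$ is at least $N_x/2$. In particular, $N_x<\infty$. If $\vartheta\in B(\theta,\delta/x)$, then $B(\vartheta,2\delta/x)\supseteq B(\theta,\delta/x)$, and hence

$$F_{\delta/x}(\vartheta)\ge c_dN_x,\qquad c_d=2^{-d-1}.$$

Use this with $x=\Lambda(\omega)$ to bound $g(\omega)$ from below, and apply (6) with $W=\mathbb R^d$. The result is

$$V_g(\theta)\le C\int_{[1,\infty)}\varphi(c_dN_x)^{1-k}\,dN_x\le C\int_0^{N(\theta)}\varphi(c_dy)^{1-k}\,dy . \tag{9}$$

For the second inequality, substitute $x(y)=\inf\{x:N_x\ge y\}$, and note that $N_{x(y)}\ge y$ and that $\varphi^{1-k}$ is nonincreasing. The bound (9) is uniform over $\Upsilon$ and is valid even where $N(\theta)=\infty$. It also holds with $\nabla^j$ in place of $\nabla^m$, for $0\le j\le m$.

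For (b), take $\varphi(y)=(1+y)^{r-1}$. The right side of (8) is finite, trivially if $r=1$ and by the maximal theorem if $r>1$. By (4), $1-(r-1)(k-1)=r/\rho$. Thus (9) gives $V_g\le C(1+N)^{r/\rho}\in L^\rho(\Upsilon)$. The same bounds for $j\le m$ imply that $h\nabla^jp_\theta$ is integrable on $\Upsilon\times\Omega$. Integration by parts against a test function, followed by Fubini's theorem, gives the weak form of (1).

For (c), we have $F\in L^{q,1}$. Take

$$\varphi(y)=\big(|\{\vartheta\in\Upsilon^+:F(\vartheta)\ge y\}|+\exp(-y)\big)^{-1/k}.$$

Then $\int_0^\infty\varphi^{1-k}\,dy<\infty$, so (9) is bounded. Let $F^*$ be the rearrangement of $F1_{\Upsilon^+}$. For $0<s<|\Upsilon^+|$, we have $\varphi(F^*(s))\le s^{-1/k}$. Since $N\le F$ almost everywhere in $\Upsilon^+$, the right side of (8) is at most $\int F^*(s)s^{-1/k}ds<\infty$.

After gluing, the variables $\psi_j(\theta)=h\nabla^jp_\theta/g$, $0\le j\le m$, are locally bounded in $L^k(G)$ and continuous in $\theta$ for each $\omega$. By Vitali's theorem, they are continuous as maps into $L^1(G)$. The pathwise identity

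$$\psi_{j-1}(\theta+v)-\psi_{j-1}(\theta)=\int_0^1\psi_j(\theta+tv)\,v\,dt$$

then shows that $\psi_j$ is the derivative of $\psi_{j-1}$ in $L^1(G)$. Taking expectations proves (c).

For (d), take the weight $g=|h|\Lambda^{m+d}\int_{\Upsilon^+}p_\vartheta\,d\vartheta$. By (5), $|h\nabla^mp_\theta|\le Cg$ on $\Upsilon$, which gives (3). Hölder's inequality gives $\|u\|_{q,1}\le q\|u\|_1^{1/q}\|u\|_\infty^{1/k}$. Together with (5) for $j=0$, this yields

$$\|p_\cdot(\omega)1_\Upsilon\|_{q,1}\le C\Lambda^{d/k}\int_{\Upsilon^+}p_\vartheta\,d\vartheta .$$

Since $\beta+d/k=m+d$, Minkowski's integral inequality gives $\|N1_\Upsilon\|_{q,1}\le C\int_{\Upsilon^+}\widetilde N\,d\vartheta<\infty$.

For (e), a mixture sampler has $g\ge c\int_{\Upsilon^+}p_\vartheta\,d\vartheta$. By (6), $E_G|\psi_j(\theta)|^k\le CE_\theta[|h|^k\Lambda^{k\beta}]$ for $\theta\in\Upsilon$ and $j\le m$. We conclude as in (c). ■

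Proposition 1 extends to costs $h(\theta,\omega)$ that are $C^m$ in $\theta$, with $\psi=\nabla^m(hp_\theta)/g$. Suppose that $|\nabla^jh(\theta,\omega)|\le\bar h(\omega)\Lambda^j$ on $U$ for $0\le j\le m$. By Leibniz's rule, $|\nabla^j(hp_\theta)|$ obeys (7) with an additional factor $\bar h$. The same proof then applies with $\bar h$ in place of $|h|$.

### 2.2. Necessary Conditions

For a converse, the likelihood must actually be concentrated at the scale $1/\Lambda$.

**ASSUMPTION B2.** B1 holds, and there is a $\kappa>0$ such that $-\nabla^2\ell_\theta(\omega)\succeq\kappa\Lambda(\omega)^2I$ whenever $\theta\in U$ and $h(\omega)\ne0$. For each finite $x$, the function $E_\theta[|h|;\Lambda\le x]$ is locally bounded. ■

The derivative $\nabla^mp_\theta$ can vanish at particular points. The next lemma shows that it is large on a fixed fraction of every ball of the appropriate size.

**LEMMA 2.** *Under B2, there are $K,\eta,c>0$, depending only on $d,m,\kappa$, with the following property. If $h(\omega)\neq0$ and $B=B(\theta,K/\Lambda)\subseteq U$, then*

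$$|\nabla^mp_\vartheta|\ge c\Lambda^m(1+z)^dp_\theta \tag{10}$$

*for all $\vartheta$ in a subset of $B$ of measure at least $\eta|B|$. Here $z$ is evaluated at $\theta$.*

PROOF. Put $y(v)=p_{\theta+v/\Lambda}/p_\theta$ and $\lambda=\log y$. Then $\lambda(0)=0$, $\nabla\lambda(0)=ze$, $-I\preceq\nabla^2\lambda\preceq-\kappa I$, and $|\nabla^j\lambda|\le1$ for $2\le j\le m$. The constant $K>1$ is chosen below.

The ratio $\partial_e^my/y$ is a monic polynomial of degree $m$ in $\partial_e\lambda$, with coefficients bounded in terms of $m$. For $|v|<1$, we have $\partial_e\lambda\ge z-1$. Hence there is a $z_0$, depending only on $m$, such that $\partial_e^my\ge y$ on the unit ball when $z>z_0$. On the cap $\{|v|<1,\ \langle e,v\rangle>1/2\}$, we also have $y\ge\exp((z-1)/2)\ge c(1+z)^d$. This settles the case $z>z_0$.

Now let $z\le z_0$. Then $y\ge c_1=\exp(-z_0-1/2)$ on the unit ball, while

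$$y(v)\le\exp(z_0|v|-\kappa|v|^2/2).$$

Choose $R>1$ so that this bound is at most $2^{-m-1}c_1$ for $|v|\ge R-1$, and set $K=mR+1$. For $|v|<1$,

$$\frac{c_1}2\le\sum_{j=0}^m(-1)^j\binom mj y(v+jRe)\le\int_{[0,R]^m}\big|\partial_e^my\big(v+(t_1+\dots+t_m)e\big)\big|\,dt .$$

Integration over $v$ gives $\int_{|v|<K}|\nabla^my|\,dv\ge c_2>0$. By Faà di Bruno's formula, $|\nabla^my|\le C_2$ on this ball. Therefore $|\nabla^my|\ge c_2/(2|B(0,K)|)$ on a subset of measure at least $c_2/(2C_2)$. Since $z\le z_0$, this proves (10). ■

**PROPOSITION 2.** *Assume B2, and let $G$ be any sampler.*

*(a) $N<\infty$ at almost every point where $V_G<\infty$.*

*(b) Let $1\le\rho\le\infty$. If $V_G\in L^\rho_{\rm loc}$, then $N\in L^r_{\rm loc}$.*

*(c) If (3) holds, then $\widetilde N\in L^1_{\rm loc}$.*

PROOF. Take $\Upsilon$, $\Upsilon^+$ and $\delta$ as before. By B2, we may disregard the paths on which $\Lambda$ is below any fixed number. We also disregard those with $h=0$. For a measurable $w\ge0$ on $\Upsilon^+$, Hölder's inequality and $\int g\,d\nu\le1$ give

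$$\int|h(\omega)|\,\big\|w\nabla^mp_\cdot(\omega)\big\|_{L^k(\Upsilon^+)}\,d\nu(\omega)\le\Big(\int_{\Upsilon^+}w^kV_G\,d\theta\Big)^{1/k}. \tag{11}$$

For (a), let $W=\{\theta\in\Upsilon^+:V_G(\theta)\le n\}$. For $0<t\le\delta$, define

$$W_t=\{\theta\in\Upsilon:\ |B(\theta,s)\setminus W|\le(\eta/2)|B(\theta,s)|\text{ for all }0<s\le t\}.$$

As $n$ and $t$ vary, countably many of these sets cover almost all of $\Upsilon\cap\{V_G<\infty\}$. Fix a nonempty one, and fix $\omega$ with $\Lambda\ge K/t$.

Choose $\theta^*\in W_t$ with $2p_{\theta^*}\ge\sup_{W_t}p_\theta$, and evaluate $z$ at $\theta^*$. For $\theta=\theta^*+v/\Lambda\in W_t$, B2 gives

$$p_\theta\le p_{\theta^*}\min\{2,\ \exp(z|v|-\kappa|v|^2/2)\}.$$

Splitting the integral at $|v|=4z/\kappa$, we obtain

$$\int_{W_t}p_\theta\,d\theta\le C\Lambda^{-d}(1+z)^dp_{\theta^*}.$$

At least half of the set supplied by Lemma 2 at $\theta^*$ lies in $W$, so

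$$\|1_W\nabla^mp\|_{L^k(\Upsilon^+)}\ge c\Lambda^{m-d/k}(1+z)^dp_{\theta^*}.$$

Since $\beta-d=m-d/k$, these bounds give $\Lambda^\beta\int_{W_t}p_\theta\,d\theta\le C\|1_W\nabla^mp\|_{L^k(\Upsilon^+)}$, an inequality that no longer involves $\theta^*$. By (11),

$$\int_{W_t}E_\theta[|h|\Lambda^\beta;\Lambda\ge K/t]\,d\theta\le C(n|\Upsilon^+|)^{1/k}<\infty ,$$

which proves (a).

For (b) and (c), fix $\omega$ with $\Lambda\ge K/\delta$, and let $\theta^*$ maximize $p_\theta$ over the closure of $\Upsilon$. For $\theta\in\Upsilon$, convexity of $\Upsilon$ gives $\langle\nabla\ell_{\theta^*},\theta-\theta^*\rangle\le0$. Therefore

$$p_\theta\le p_{\theta^*}\exp(-\kappa\Lambda^2|\theta-\theta^*|^2/2). \tag{12}$$

For any $\vartheta\in B(\theta^*,K/\Lambda)$, the right side is at most $Cp_{\theta^*}\exp(-\kappa\Lambda^2|\theta-\vartheta|^2/4)$. Thus every bounded $u\ge0$ vanishing outside $\Upsilon$ satisfies

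$$\int up_\theta\,d\theta\le C\Lambda^{-d}p_{\theta^*}\,\mathcal Hu(\vartheta).$$

Combining this with Lemma 2, we get $\Lambda^\beta\int up_\theta\,d\theta\le C\|(\mathcal Hu)\nabla^mp\|_{L^k(\Upsilon^+)}$.

Let $r'$ and $\rho'$ be the exponents conjugate to $r$ and $\rho$. By (4), $r'=k\rho'>1$. Inequality (11), Hölder's inequality, and the maximal theorem now give

$$\int u(\theta)E_\theta[|h|\Lambda^\beta;\Lambda\ge K/\delta]\,d\theta\le C\|V_G\|_{L^\rho(\Upsilon^+)}^{1/k}\|u\|_{r'} .$$

Part (b) follows by duality.

Finally, (12) and Lemma 2 give

$$\Lambda^{m+d}\int_\Upsilon p_\theta\,d\theta\le C\Lambda^mp_{\theta^*}\le C\sup_{\Upsilon^+}|\nabla^mp_\theta| .$$

Multiply by $|h|$ and integrate with respect to $\nu$. The right side becomes at most $CE_G\sup_{\Upsilon^+}|\psi|$, which is finite under (3). This proves (c). ■

## 3. Simulations with a Random Horizon

Let $\zeta_1,\zeta_2,\dots$ be the inputs and $(\mathcal F_n)$ their filtration. Under $P_\theta$, the input $\zeta_i$ has conditional density $f_{i,\theta}$ given $\mathcal F_{i-1}$, with respect to a $\sigma$-finite measure that does not depend on $\theta$. Independence is not required. Let $\tau\ge1$ be a stopping time that is finite almost surely under each $P_\theta$. Take $\omega=(\zeta_1,\dots,\zeta_\tau)$, so that $p_\theta=\prod_{i\le\tau}f_{i,\theta}(\zeta_i)$.

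**ASSUMPTION B3.** Each $f_{i,\theta}$ is positive and $\max(m,3)$ times continuously differentiable in $\theta$. Every point of $\Theta$ has a neighborhood $U$ on which the following hold, with deterministic constants independent of $i$ and of $\theta\in U$.

(a) The variables

$$\Gamma_i=\max_{2\le j\le\max(m,3)}\ \sup_{\vartheta\in U}|\nabla^j\log f_{i,\vartheta}(\zeta_i)|$$

satisfy $E_\theta[\Gamma_i^s\mid\mathcal F_{i-1}]\le\gamma_s<\infty$ for every $s\ge1$.

(b) $E_\theta[-\nabla^2\log f_{i,\theta}(\zeta_i)\mid\mathcal F_{i-1}]\succeq c_0I$ for some $c_0>0$.

(c) $E_\theta[|h|^{1+\varepsilon}\tau^{-b}]\le C$ for some $\varepsilon>0$ and $b\ge0$. ■

Parts (a) and (b) hold for i.i.d. inputs from a regular exponential family, smoothly parametrized with nonsingular information. They also hold for some families whose likelihood is not log-concave, such as the Cauchy location family. Part (c) holds, for example, whenever $|h|$ is bounded by a polynomial in $\tau$.

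Define

$$a=\frac m2+\frac d{2q},\qquad M(\theta)=E_\theta[|h|\tau^a].$$

**THEOREM 1.** *Assume B3, with $h$ not depending explicitly on $\theta$. Local properties refer to $\Theta$.*

*(a) For every sampler, $\{V_G<\infty\}\subseteq\{M<\infty\}$ up to a Lebesgue null set. For some sampler, the two sets agree up to a null set.*

*(b) Let $1\le\rho<\infty$, and let $r$ be given by (4). Some sampler has $V_G\in L^\rho_{\rm loc}$ if and only if $M\in L^r_{\rm loc}$. In that case, (1) holds in the sense of weak derivatives.*

*(c) If $M\in L^{q,1}_{\rm loc}$, then $\alpha\in C^m(\Theta)$, (1) holds at every $\theta$, and some sampler has $V_G$ locally bounded. Conversely, if some sampler has $V_G$ locally bounded, then $M\in L^q_{\rm loc}$.*

*(d) Some sampler satisfies the domination condition (3) if and only if $E_\theta[|h|\tau^{(m+d)/2}]\in L^1_{\rm loc}$. This condition implies $M\in L^{q,1}_{\rm loc}$.*

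*(e) Suppose that B3(c) also holds for $|h|^k$, and that $E_\theta[|h|^k\tau^{ka}]$ is locally bounded. Then $\alpha\in C^m(\Theta)$, (1) holds at every $\theta$, and every mixture sampler has $V_G$ locally bounded.*

PROOF. By gluing over a countable cover, it suffices to work in a small ball $U$ as in B3. Take its diameter to be at most $c_0/(4(\gamma_1+1))$. Assumption B1 holds with

$$\Lambda^2=\tau+\sum_{i\le\tau}\Gamma_i .$$

Let $\Omega_0$ be the event that $\Lambda^2\le(\gamma_1+2)\tau$ and $-\nabla^2\ell_\vartheta\succeq(c_0/2)\tau I$ for all $\vartheta\in U$. We show that its complement contributes only bounded terms.

Fix $\theta\in U$. Let $X_n$ and $Y_n$ be the $P_\theta$-martingales obtained by conditionally centering the terms of $\sum_{i\le n}\Gamma_i$ and $\sum_{i\le n}\nabla^2\log f_{i,\theta}(\zeta_i)$, respectively. By B3(a), their increments are bounded in every $L^s$. Burkholder's (1973) square function inequality therefore gives

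$$E_\theta|X_n|^s+E_\theta|Y_n|^s\le C_sn^{s/2}\qquad(s\ge2).$$

Suppose that $\tau=n$, $|X_n|\le n$, and $|Y_n|\le c_0n/4$. Then $\sum_{i\le n}\Gamma_i\le(\gamma_1+1)n$ and $-\nabla^2\ell_\theta\succeq(3c_0/4)nI$. The bound on third derivatives shows that the Hessian varies by at most $c_0n/4$ over $U$. Hence $\Omega_0$ occurs. By Markov's inequality,

$$P_\theta(\{\tau=n\}\setminus\Omega_0)\le C_sn^{-s/2}.$$

For every $t\ge0$, the Cauchy–Schwarz inequality now gives

$$E_\theta[\Lambda^t;\Omega_0^c]\le C_{s,t}\sum_nn^{t/2-s/4},$$

which is finite for large $s$, uniformly in $\theta\in U$. Hölder's inequality, B3(c), and $\tau\le\Lambda^2$ then yield

$$\sup_{\theta\in U}E_\theta[|h|\Lambda^t;\Omega_0^c]<\infty\qquad(t\ge0). \tag{13}$$

On $\Omega_0$, the variable $\Lambda^2$ is comparable to $\tau$. By (13), each of the functions

$$E_\theta[|h|\Lambda^t],\qquad E_\theta[|h|\tau^{t/2}],\qquad E_\theta[|h|1_{\Omega_0}\Lambda^t]$$

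is therefore bounded on $U$ by a constant plus a constant multiple of either of the others.

Proposition 1, applied to $h$, gives all the sufficiency assertions and the last assertion of (d). For (e), use the same comparison with $|h|^k$ in place of $|h|$.

The cost $h1_{\Omega_0}$ satisfies B2 with $\kappa=c_0/(2(\gamma_1+2))$; the second requirement of B2 follows from B3(c). Replacing $h$ by $h1_{\Omega_0}$ can only decrease the expectations in (2) and (3). Proposition 2 thus gives all the necessity assertions. ■

By part (d), under B3 the sufficient condition in (c) holds whenever Assumption A1($k$) of L'Ecuyer (1995) holds on $\Theta$ for any sampler at all. Example 4.2 shows that the converse fails.

The sufficiency assertions also apply to costs that are $C^m$ in $\theta$ and satisfy $|\nabla^jh|\le\bar h(\omega)\tau^{j/2}$ for $0\le j\le m$. One replaces $|h|$ by $\bar h$ in the hypotheses and uses the remark after Proposition 1.

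## 4. Examples

In all three examples, $d=1$. For the queues, we use Theorem III.3.1 of Gut (1988). It states that if a random walk has increments $X$ with positive mean and $s\ge1$, its first passage time above zero has a finite moment of order $s$ if and only if $E(X^-)^s<\infty$.

### 4.1. Customers per Busy Cycle in a GI/M/1 Queue

This is Example 4.3 of L'Ecuyer (1995). The service times $S_i$ are exponential with mean $\theta\in\Theta=(0,EA_1)$, where $A_i$ denotes an interarrival time, with finite mean. Let $\zeta_i=(S_i,A_i)$ and

$$h=\tau=\min\Big\{n\ge1:\sum_{i\le n}(A_i-S_i)\ge0\Big\}.$$

Locally, $\Gamma_i\le C(1+S_i)$ and the information $\theta^{-2}$ is bounded below, so B3 holds. All moments of $\tau$ are finite by Gut's theorem. Scaling the service times shows that they increase with $\theta$, so they are locally bounded.

Theorem 1(e) therefore applies for every $m$ and $k$. Drawing $\theta$ uniformly from $\Theta$ at the start of each cycle gives unbiased estimators of all derivatives, with locally bounded moments of all orders, on the whole stability interval. The denominator $g$ is a one-dimensional integral that depends on the path only through $\tau$ and $\sum S_i$.

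### 4.2. An M/G/1 Queue with Heavy-Tailed Service Times

Keep $h=\tau$ and take $m=1$. Now let $\theta\in(0,1/ES_1)$ be the Poisson arrival rate, and let the service distribution be fixed. Assumption B3 holds. For $s\ge1$, the moment $E_\theta\tau^s$ increases with $\theta$ and is finite exactly when $ES_1^s<\infty$. With $k=2$, Theorem 1 gives the following.

- If $ES_1^{7/4}<\infty$, some sampler gives an estimator that is unbiased everywhere and has locally bounded variance.
- If $ES_1^{7/4}=\infty$, every sampler gives an infinite second moment at almost every $\theta$.
- Some sampler satisfies (3) if and only if $ES_1^2<\infty$.
- If $ES_1^{7/2}<\infty$, every mixture sampler gives locally bounded variance.

Thus, when $ES_1^{7/4}<\infty=ES_1^2$, the conclusions of L'Ecuyer's Proposition 1 hold on compact intervals for a suitable sampler. Its hypothesis fails for every sampler on every interval.

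Samplers with i.i.d. inputs cannot achieve this. Suppose that the inputs are sampled independently from one density $f$, and that $V_G(\theta)<\infty$ at some $\theta$ with $f_\theta\ne f$. Put

$$L_n=\prod_{i\le n}\frac{f_\theta(\zeta_i)}{f(\zeta_i)},\qquad D_n=\frac n\theta-\sum_{i\le n}A_i,\qquad e^{-c}=\int\sqrt{f_\theta f}<1 .$$

Markov's inequality for $L_n^{-1/2}$ gives $P_\theta(L_n\le e^{cn})\le e^{-cn/2}$. The density of $\sum_{i\le n}A_i$ is at most $\theta$, so $P_\theta(|D_n|\le e^{-\varepsilon n})\le2\theta e^{-\varepsilon n}$. Since $V_G(\theta)=E_\theta[L_\tau^{k-1}|\tau D_\tau|^k]$, we get

$$P_\theta(\tau=n)\le e^{-cn/2}+2\theta e^{-\varepsilon n}+V_G(\theta)\,e^{-((k-1)c-k\varepsilon)n}.$$

For small $\varepsilon>0$, this gives an exponential moment of $\tau$. The number of arrivals during the first service is at most $\tau$, so $S_1$ also has an exponential moment. If it has none, an i.i.d. sampler can therefore give a finite $k$-th moment for at most one value of $\theta$.

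### 4.3. The Two Endpoints in Theorem 1(c)

Let $m=1$, and let the inputs be independent $N(\theta,1)$ variables. The first input also carries an independent integer $J$, with $P(J=j)=2^{-j}$ for $j\ge1$. Put $\tau=4^J$, and let $X$ be the mean of the first $\tau$ normal inputs. Given numbers $x_j$, define

$$h=J^{-1}\,1\{0\le X-x_J\le2^{-J}\}.$$

Assumption B3 holds. With $Z$ standard normal and $\chi(v)=P(0\le Z+v\le1)\le Ce^{-|v|}$, we have

$$M(\theta)=\sum_{j\ge1}j^{-1}2^{j/q}\,\chi\big(2^j(\theta-x_j)\big).$$

First take $x_j=0$. For $2^{-n-1}<|\theta|\le2^{-n}$ and $n\ge1$, we have $M(\theta)\le C2^{n/q}/n$, and $M$ is bounded for $|\theta|>1/2$. Hence $M\in L^q_{\rm loc}$. However, for every sampler,

$$E_G|\psi(0,\cdot)|=E[Z;0\le Z\le1]\sum_jj^{-1}=\infty .$$

So $M\in L^q_{\rm loc}$ is not sufficient.

Next take $x_j=2^{-j/2}$. Then $M>y_j=c2^{j/q}/j$ on $[x_j,x_j+2^{-j}]\subset[0,2]$. For large $j$, we have $(y_j-y_{j-1})2^{-j/q}\ge c'/j$, so $M\notin L^{q,1}_{\rm loc}$. Let $G$ choose $J=j$ with probability $w_j$ proportional to $j^{-q}$, and then generate the normal inputs with mean $x_j$. Direct substitution gives

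$$V_G(\theta)=\sum_jj^{-k}w_j^{1-k}\,\xi\big(2^j(\theta-x_j)\big),$$

where

$$\xi(v)=E\big[|Z-v|^ke^{k(vZ-v^2/2)};\,0\le Z\le1\big]\le Ce^{-|v|}.$$

The coefficient $j^{-k}w_j^{1-k}$ is constant, and $|\theta-x_j|<x_j/10$ for at most one $j$. Therefore

$$\sup_\theta V_G(\theta)\le C\Big(1+\sum_j\exp(-2^{j/2}/10)\Big)<\infty .$$

So $M\in L^{q,1}_{\rm loc}$ is not necessary.

## 5. Conclusion

Under Assumption B3, the function $E_\theta[|h|\tau^{m/2+d/(2q)}]$ determines, up to a null set, the largest region in which one sampler can give a finite $k$-th moment. Each derivative adds $1/2$ to the exponent of $\tau$, and sharing the sampler across the parameter region adds $d/(2q)$. Domination replaces this last term by $d/2$.

The results have limits. We require positive densities and more smoothness than L'Ecuyer (1995), and the converses concern costs with no explicit dependence on $\theta$. For locally bounded moments, we identify the critical integrability exponent $q$, but Example 4.3 shows that neither of our two conditions is an equivalence. Finally, the samplers that attain the thresholds depend on $h$, and we do not claim that they are easy to simulate. The mixture sampler is easy to simulate, but our guarantee for it needs the stronger moment in Theorem 1(e).
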